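# The Exact Price of Optimism for Combinatorial Semi-Bandits on Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian combinatorial semi-bandits whose decisions are the source-destination paths of an acyclic graph. We ask how much asymptotic regret is saved by solving the Graves-Lai optimization problem instead of running the optimistic algorithm ESCB. We prove that the supremum of the ratio between the two regrets, over all graphs and all mean rewards, equals $9/(8(2^{3/4}-1)^2)\approx 2.42$. We also prove that the Graves-Lai constant is given by a Lai-Robbins formula up to a sharp factor of $4$.

## 1 Introduction

We study combinatorial semi-bandits. In each round a learner picks a set of at most $m$ items from a family $\mathcal X$, observes a noisy reward for each chosen item, and collects their sum. The standard example is routing, where items are the edges of a graph and decisions are paths.

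Two kinds of algorithms are available. Optimistic algorithms such as ESCB [4, 8] and its approximation AESCB [6] play the decision with the largest upper confidence bound. Algorithms such as OSSB [3] instead solve the Graves-Lai optimization problem [9], whose value $C(\theta)$ is the smallest possible coefficient of $\ln T$ in the regret. Index policies attain this coefficient in classical bandits [12] and on matroids [15]. In linear bandits, optimism can miss it by an arbitrarily large factor [13].

Cuvelier, Combes and Gourdin [5] showed how to solve the Graves-Lai problem in polynomial time. Their algorithm GLPG reaches any accuracy for $m$-sets and paths, and a constant approximation ratio for matroids and matchings. They argue that even a constant ratio typically improves on existing algorithms. Since $m$-sets form a matroid, paths are the one structure in their list where GLPG is exact and optimism may fail. It is therefore natural to ask: *how much regret can solving the Graves-Lai problem save on paths?*

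Known bounds do not say whether the saving is bounded. ESCB has regret $O(d(\ln m)^2\Delta_{\min}^{-1}\ln T)$ with $d$ items [8], but this is not a comparison with $C(\theta)$. The Graves-Lai constant has been computed for line networks with geometric delays [16]. The closest work is that of Dann, Marinov, Mohri and Zimmert [7] on deterministic episodic decision processes, which are layered graphs. Their explicit lower bound is a sum of inverse gaps divided by the path length. Their upper bound for an optimistic algorithm is such a sum multiplied by the path length.

**Our contribution** We show that, on paths, the asymptotic regret of ESCB is at most $\kappa C(\theta)\ln T$, where
$$\kappa=\frac{9}{8\,(2^{3/4}-1)^2}=2.4201\ldots,$$
and that no smaller constant works. We also give a formula, computable in linear time, that approximates $C(\theta)$ within a sharp factor of $4$. To our knowledge, no comparison independent of the graph was known for this model. On matchings, by contrast, both ratios are unbounded.

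Section 2 gives the model. Section 3 presents the Graves-Lai problem and the equilibrium that describes optimism. Section 4 states the results and the steps of the main proof, and Section 5 concludes. Sections 6 and 7 form the appendix.

## 2 Model

### 2.1 Combinatorial Semi-Bandits with Gaussian Rewards

We use the model of [5], and identify sets of items with binary vectors. At time $t$ the learner selects $x(t)\in\mathcal X\subset\{0,1\}^d$. A vector $Y(t)\sim\mathcal N(\theta,\frac12I_d)$ is drawn independently of the past, where $\theta\in\mathbb R^d$ is unknown. The learner observes $Y_i(t)$ for $i\in x(t)$.

Let $x^\star$ be an optimal decision, $\mu^\star=\theta^\top x^\star$ and $\Delta_x=\mu^\star-\theta^\top x$. The regret is
$$R(T,\theta)=\sum_{t=1}^T\mathbb E(\Delta_{x(t)}).$$
We write $\mathcal X_+=\{x:\Delta_x>0\}$, $\Delta_{\min}=\min_{x\in\mathcal X_+}\Delta_x$ and $m=\max_{x\in\mathcal X}\mathbf 1^\top x$. The gap of item $i$ is $g_i=\min_{x\ni i}\Delta_x$. Thus $\mathcal I=\{i:g_i>0\}$ is the set of items that belong to no optimal decision.

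### 2.2 Combinatorial Structures

In the case of *paths*, the items are the edges of a directed acyclic graph, and $\mathcal X$ is the set of paths from a source $s$ to a destination $s'$. We write $\mathcal P_v$ for the set of paths from $s$ to a vertex $v$. The property that we exploit is that any element of $\mathcal P_v$, followed by any path from $v$ to $s'$, is a decision.

For comparison, we also consider bases of a matroid, bipartite matchings, and common bases of two matroids. Parallel edges are allowed.

### 2.3 Algorithms

Let $n_i(t)$ be the number of observations of item $i$ before time $t$, and $\hat\theta_i(t)$ their average (zero if there are none). The *index* of $x$ is $\hat\theta(t)^\top x+b_x(t)$, where
$$b_x(t)=\sqrt{f(t)\sum_{i\in x}\frac1{n_i(t)}},\qquad \frac10=+\infty .$$

- *ESCB* [4] selects a decision of largest index.
- *AESCB* [6], in the form used for paths, selects a decision whose index is within $\delta_t$ of the largest. Such a decision is found by dynamic programming.

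These are the anytime algorithms of [4, 6], with the bonus scaled for variance $1/2$. Ties are broken arbitrarily.

## 3 Graves-Lai Formulation: Optimal and Optimistic Allocations

### 3.1 The Graves-Lai Optimization Problem

An *allocation* is a vector $\alpha\in\mathbb R_+^{\mathcal X_+}$. The *rate* $\alpha_x$ means that $x$ is played about $\alpha_x\ln T$ times. Define
$$w_i(\alpha)=\sum_{x\ni i}\alpha_x,\qquad u_i(\alpha)=\begin{cases}1/w_i(\alpha)&i\in\mathcal I,\\0&i\notin\mathcal I,\end{cases}\qquad J(\alpha)=\sum_x\alpha_x\Delta_x .$$
The Graves-Lai problem is
$$\text{minimize } J(\alpha)\quad\text{subject to}\quad u(\alpha)^\top x\le\Delta_x^2\quad\forall x\in\mathcal X. \tag{$P_{GL}$}$$
Its value is $C(\theta)$. Any algorithm whose regret is $o(T^a)$ for all $\theta$ and all $a>0$ satisfies $\liminf R(T,\theta)/\ln T\ge C(\theta)$ [5, Theorem 1].

We will use two simple facts. First, with $u=u(\alpha)$, the constraint attached to $x$ can be written as
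$$\theta^\top x+\sqrt{u^\top x}\le\mu^\star. \tag{1}$$
Second, if $u$ is finite, then $w_iu_i=1$ on $\mathcal I$, so that for any numbers $a_i$,
$$\sum_x\alpha_x\sum_{i\in x\cap\mathcal I}a_iu_i=\sum_{i\in\mathcal I}a_i. \tag{2}$$

### 3.2 Optimistic Allocations

A decision is *tight* if (1) is an equality. An allocation is *optimistic* if it is feasible and every decision with $\alpha_x>0$ is tight. In words, only decisions of largest index are explored.

This is the analogue of a Wardrop equilibrium in traffic networks, and our question is the analogue of the price of anarchy [14]. As in [1], equilibria optimize a potential, which here has the form of a $D$-optimal design criterion [11]:
$$\Phi(\alpha)=\sum_{i\in\mathcal I}\ln w_i(\alpha)-Q(\alpha),\qquad Q(\alpha)=\sum_x\alpha_x\Delta_x^2 .$$
We also define the Lai-Robbins sum
$$L(\theta)=\sum_{i\in\mathcal I}\frac1{g_i}.$$
On paths, all the $g_i$ are obtained from one forward and one backward longest-path computation, so $L(\theta)$ takes $O(d)$ operations.

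**Proposition 1.** *Suppose that each item belongs to some decision. The optimistic allocations are the maximizers of $\Phi$, and they form a nonempty compact set. The minimum $E^-(\theta)$ and the maximum $E^+(\theta)$ of $J$ over this set satisfy*
$$C(\theta)\le E^-(\theta)\le E^+(\theta)\le L(\theta).$$

## 4 Main Result

### 4.1 Assumptions

**Assumption 1 (Covering).** *Each item belongs to some decision.*

Other items can be deleted, so this is not a restriction.

**Assumption 2 (Tuning).** *We have $f(t)=\ln t+c\ln\ln t$ for $t\ge3$, with $c\ge3m+2$, and $f(1)=f(2)=f(3)$. The sequence $\delta_t$ is deterministic and tends to $0$.*

For $m\ge2$ this includes the choice $c=4m$ of [4, 6]. We make no assumption on $\theta$. In particular, several paths may be optimal.

### 4.2 Main Result

**Theorem 1.** *Consider paths, let Assumptions 1 and 2 hold, and let $R$ be the regret of ESCB or AESCB.*

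*(Upper bound) For every graph and every $\theta$,*
$$\limsup_{T\to\infty}\frac{R(T,\theta)}{\ln T}\le\kappa\,C(\theta),\qquad\kappa=\frac9{8(2^{3/4}-1)^2}.$$

*(Lower bound) For every $\kappa'<\kappa$, there are a graph and a vector $\theta$, with a unique optimal path and $C(\theta)>0$, such that*
$$\liminf_{T\to\infty}\frac{R(T,\theta)}{\ln T}\ge\kappa'\,C(\theta).$$

The same method, with a different potential, gives an explicit estimate of $C(\theta)$. It is proven in Section 7.7.

**Theorem 2.** *For paths, under Assumption 1, we have $\frac14L(\theta)\le C(\theta)\le L(\theta)$. Neither constant can be improved.*

Table 1 places these results among the structures of [5]. Its first and last rows are elementary and are checked in Section 6.

| Structure | $\sup E^\pm/C$ | $\sup L/C$ |
|---|---|---|
| $m$-sets, spanning trees, matroids | $1$ | $1$ |
| Source-destination paths | $\kappa\approx2.42$ | $4$ |
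| Matchings, intersections of two matroids | $\Theta(\sqrt m)$ | $\Theta(\sqrt m)$ |

*Table 1: Worst-Case Ratios to the Graves-Lai Constant.*

The next subsections give the steps of the proof of Theorem 1. The constant arises from the function
$$\psi(z)=\frac1{\sqrt{8\max(z,1-z)}},\quad z\in[0,1],\qquad\int_0^1\sqrt\psi=\frac{2\sqrt2}3\,(2^{3/4}-1)=\frac1{\sqrt\kappa}. \tag{3}$$

### 4.3 Step 0: From Regret to Allocations

The first step removes the randomness. Deterministic descriptions of this kind are known for UCB in classical bandits, see for instance [10].

**Proposition 2.** *For any $\mathcal X$, under Assumptions 1 and 2, ESCB and AESCB satisfy*
$$E^-(\theta)\le\liminf_{T\to\infty}\frac{R(T,\theta)}{\ln T}\le\limsup_{T\to\infty}\frac{R(T,\theta)}{\ln T}\le E^+(\theta).$$

### 4.4 Step 1: Pricing the Edges

The central step is to assign a price to an observation of each edge. No path may collect observations worth more than its gap, and yet tight paths must be expensive.

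**Proposition 3.** *Consider paths, a feasible allocation $\alpha$, and $u=u(\alpha)$. There exists $p\in\mathbb R_+^d$ such that:*

*(i) $p^\top y\le\Delta_y$ for all $y\in\mathcal X$;*

*(ii) $\big(\sum_{i\in x}\sqrt{p_iu_i}\big)^2\ge\Delta_x^3/\kappa$ for all tight $x\in\mathcal X_+$.*

The price of an edge $i=(v,v')$ is $p_i=\pi(v')-\pi(v)-\theta_i$, where
$$\pi(v)=\min_{B\ge0}\ \max_{P\in\mathcal P_v}\Big\{\theta^\top P+\sqrt{u^\top P+B}-\sqrt{B/2}\Big\}. \tag{4}$$
We show in the appendix that, along a tight path $x$, prices accumulate with density at least $\Delta_x\psi(z)$. Here $z$ is the fraction of $u^\top x$ collected so far.

### 4.5 Step 2: Comparison with Any Feasible Allocation

Let $\alpha$ be optimistic, with vector $u$ and prices $p$. Let $\alpha'$ be feasible, with vectors $w'$ and $u'$. By (i) and (2),
$$J(\alpha')\ge p^\top w'\ge\sum_{i\in\mathcal I}\frac{p_i}{u_i'}=\sum_x\alpha_x\sum_{i\in x\cap\mathcal I}\frac{p_iu_i}{u'_i}.$$
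If $\alpha_x>0$, then $x$ is tight. The Cauchy-Schwarz inequality, (ii) and the feasibility of $\alpha'$ give
$$\sum_{i\in x\cap\mathcal I}\frac{p_iu_i}{u'_i}\ge\frac{\big(\sum_{i\in x}\sqrt{p_iu_i}\big)^2}{(u')^\top x}\ge\frac{\Delta_x}\kappa .$$
Hence $J(\alpha')\ge J(\alpha)/\kappa$, and so $E^+(\theta)\le\kappa C(\theta)$. With Proposition 2, this proves the upper bound.

### 4.6 Step 3: Graphs on Which Optimism Is Worst

**Proposition 4.** *For every $\kappa'<\kappa$, there is a path instance with a unique optimal path, $C(\theta)>0$, and $E^-(\theta)\ge\kappa'C(\theta)$.*

The graph consists of long segments, each of which an optimistic learner explores with a separate path. Exploring many segments with a single path is cheaper by a factor $1+\sqrt2\approx2.414$. When the segments have many different sizes, their two ends can be observed more cheaply still. Sampling at a rate proportional to $\psi^{-1/2}$ along each segment raises the factor to $\kappa$. Propositions 2 and 4 give the lower bound of Theorem 1.

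## 5 Conclusion

On paths, solving the Graves-Lai problem divides the asymptotic regret of ESCB by at most $\kappa\approx2.42$, and this constant is best possible. The optimal regret itself is given by the edge gaps up to a factor of $4$. Among the structures of [5], unbounded gains occur only for matchings and matroid intersections. All of these statements concern the coefficient of $\ln T$, and we make no claim about finite horizons.

## 6 Additional Result

**Proposition 5.** *Let Assumption 1 hold.*

*(i) For any $\mathcal X$, $L(\theta)\le\sqrt m\,C(\theta)$.*

*(ii) For matroids, $L(\theta)=C(\theta)$.*

*(iii) There are instances of matchings, and of common bases of two matroids, with $E^-/C=\Omega(\sqrt m)$. On simple bipartite graphs, there are instances with $E^-/C=\Omega(m^{1/3})$.*

Part (ii) is the Gaussian form of the known formula for matroids [15].

**Proof:** (i) Let $\alpha$ be feasible. The best decision containing $i$ gives $u_i\le g_i^2$. Hence
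$$\sum_{i\in x\cap\mathcal I}\frac{u_i}{g_i}\le\sum_{i\in x}\sqrt{u_i}\le\sqrt{m\,u^\top x}\le\sqrt m\,\Delta_x,$$
and (2) gives $L\le\sqrt m\,J(\alpha)$.

(ii) By [2], there is a bijection $\sigma:x\setminus x^\star\to x^\star\setminus x$ such that replacing $\sigma(i)$ by $i$ in $x^\star$ gives a basis for every $i$. Hence $g_i\le\theta_{\sigma(i)}-\theta_i$, and $\sum_{i\in x\cap\mathcal I}u_i/g_i\le\sum_{i\in x\setminus x^\star}g_i\le\Delta_x$. Conclude by (2) and Proposition 1.

(iii) Let $r\ge2$ and $k=r^2$. Build a digraph with blocks $j=1,\dots,k$. Block $j$ has $r$ routes of cost $0$ from $a_j$ to $b_j$, and an arc $b_j\to a_j$ of cost $1$. Routes are parallel arcs, or paths of two arcs if a simple graph is wanted. Add connecting arcs $b_j\to a_{j+1}$ of cost $0$ for $j<k$, and $b_k\to a_1$ of cost $2r$. Each cycle is either *short* (one block, cost $1$) or *long* (all blocks, cost $2r$). The number of vertices is $m=2r^2$, or $m=r^2(r+2)$ in the simple case.

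Form a bipartite graph on two copies of the vertex set. It has one edge for each arc, and an edge of cost $0$ between the two copies of each vertex. Each edge has reward $3rm$ minus its cost. Perfect matchings correspond to families of disjoint cycles, and their gap is the total cost. Other matchings have gap at least $3rm$. Since $g_i\le2r$, their constraints are strictly implied by those of the perfect matchings. So we may restrict to perfect matchings, which are the common bases of two partition matroids. The set $\mathcal I$ is the set of arcs.

Give rate $3/r$ to each short cycle, and rate $3$ to each of $r$ long cycles that together use all routes. Then $u_i\le1/3$ on all arcs. A family of $j$ short cycles has $u^\top x\le j\le j^2$, and a long cycle has $u^\top x\le r^2$. So this allocation is feasible, and $C\le3k+6r^2=9r^2$.

Now take an optimistic allocation, and let $a$ be the total rate of long cycles. The connecting arcs force $a>0$, so some long cycle is tight. Each route lies on a short cycle, so it contributes at most $1$ to $u^\top x$. Thus $4r^2\le k+k/a$, which gives $a\le1/3$. Each route is used at rate at least $1$, so the short cycles of each block are used at total rate at least $r-a$. Hence $E^-\ge k(r-1/3)\ge r^3/2$, and $E^-/C\ge r/18$. ∎

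## 7 Proofs

### 7.1 Proof of Proposition 1

The function $\Phi$ is concave and upper semicontinuous. It is finite at positive allocations and tends to $-\infty$ at infinity. So its maximizers form a nonempty compact set.

Where $\Phi$ is finite, $\partial\Phi/\partial\alpha_x=u^\top x-\Delta_x^2$. An allocation is a maximizer if and only if these derivatives are nonpositive and vanish when $\alpha_x>0$. Since $u^\top x=0$ for optimal decisions, this is the definition of an optimistic allocation.

Such an allocation is feasible, so $C\le J(\alpha)$. By tightness and (2),
$$J(\alpha)=\sum_x\alpha_x\frac{u^\top x}{\Delta_x}\le\sum_x\alpha_x\sum_{i\in x\cap\mathcal I}\frac{u_i}{g_i}=L. \qquad∎$$

### 7.2 Technical Lemma: Concentration

We realize the observations of the items as independent i.i.d. sequences, and write $\bar Y_{i,n}$ for the average of the first $n$ observations of $i$. The following lemma uses the standard peeling argument.

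**Lemma 1.** *The probability that the index of $x^\star$ at time $t$ is less than $\mu^\star$ is $O(1/(t\ln^2t))$.*

**Proof:** Let $Z_i=\max_{1\le n\le t}n(\bar Y_{i,n}-\theta_i)^2$. By Cauchy-Schwarz, the event implies $\sum_{i\in x^\star}Z_i>f(t)$.

Let $\rho=1+1/\ln t$, and split $\{1,\dots,t\}$ into $O(\ln^2t)$ ranges $\rho^j\le n<\rho^{j+1}$. The Gaussian maximal inequality on each range gives $\mathbb P(Z_i\ge z)\le O(\ln^2t)\,e^{-z/\rho}$. Integrating, $\mathbb E(e^{Z_i/\rho^2})=O(\ln^3t)$. The $Z_i$ are independent and $f(t)/\rho^2\ge f(t)-O(1)$. Markov's inequality therefore bounds the probability by $O((\ln t)^{3m}e^{-f(t)})$, and $c\ge3m+2$ gives the result. ∎

### 7.3 Proof of Proposition 2

ESCB is the case $\delta_t=0$ of AESCB. We may assume that $\mathcal X_+$ is nonempty. We work on the almost sure event that $\bar Y_{i,n}\to\theta_i$ for all $i$.

*Approximate feasibility and tightness.* Fix $\varepsilon>0$. If $b_{x(t)}(t)>\varepsilon$ with $t\le T$, then some $i\in x(t)$ has $n_i(t)<mf(T)/\varepsilon^2$, and this counter is then incremented. Hence
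$$|\{t\le T:b_{x(t)}(t)>\varepsilon\}|\le d\,(1+mf(T)/\varepsilon^2). \tag{5}$$
So for all large $t$, there is $t'\in[t/2,t]$ with $b_{x(t')}(t')\le\varepsilon$. The selection rule at time $t'$ gives, for every $x$,
$$b_x(t)\le\sqrt{\frac{f(t)}{f(t')}}\;b_x(t')\le\sqrt{\frac{f(t)}{f(t')}}\Big(\varepsilon+\delta_{t'}+\hat\theta(t')^\top(x(t')-x)\Big).$$
The right side is bounded, so $n_i(t)\to\infty$ for all $i$, and $\hat\theta(t)\to\theta$. Since $\varepsilon$ is arbitrary, the same inequality now gives $\limsup b_x(t)\le\Delta_x$. Applied to optimal decisions, this shows that $f(t)/n_i(t)\to0$ for $i\notin\mathcal I$. Comparing the indices of $x(t)$ and $x^\star$ also gives $b_{x(t)}(t)\ge\Delta_{x(t)}-o(1)$.

For $x\in\mathcal X_+$, let $\alpha^t_x$ be the number of plays of $x$ before time $t$, divided by $f(t)$. Then $u^t=u(\alpha^t)$ has entries $f(t)/n_i(t)$ on $\mathcal I$, and we have shown that
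$$(u^t)^\top x\le\Delta_x^2+o(1)\quad\forall x,\qquad\qquad(u^t)^\top x(t)\ge\Delta_{x(t)}^2-o(1). \tag{6}$$

*Convergence of the potential.* Let $\Lambda_t=\sum_{i\in\mathcal I}\ln w_i(\alpha^t)$ and $Q_t=Q(\alpha^t)$. Let $\alpha^\circ$ maximize $\Phi$, with value $\Phi^\star$. By concavity, (2) and (6),
$$\Phi^\star\le\Phi(\alpha^t)+\sum_x(\alpha^\circ_x-\alpha_x^t)\big((u^t)^\top x-\Delta_x^2\big)\le\Lambda_t-|\mathcal I|+o(1). \tag{7}$$
Fix $\varepsilon\in(0,1)$ and let $\gamma_t=f(t+1)/f(t)-1$. For large $t$, the second part of (6) gives
$$\Lambda_{t+1}-\Lambda_t=\sum_{i\in x(t)\cap\mathcal I}\ln\Big(1+\frac1{n_i(t)}\Big)-|\mathcal I|\ln(1+\gamma_t)\ge(1-\varepsilon)\frac{\Delta_{x(t)}^2}{f(t)}-|\mathcal I|\gamma_t .$$
We also have $Q_{t+1}-Q_t=\Delta_{x(t)}^2/f(t)-\gamma_tQ_{t+1}$. Define $D_t=\Phi^\star-\varepsilon-\Lambda_t+(1-\varepsilon)Q_t$. For large $t$, these two relations and (7) give
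$$D_{t+1}-D_t\le\gamma_t\big(|\mathcal I|-(1-\varepsilon)Q_{t+1}\big)\le-\gamma_tD_{t+1}.$$
So $f(t)D_t$ is eventually nonincreasing, and $\limsup D_t\le0$.

Since $\Lambda_t\le|\mathcal I|\ln(1+Q_t/\Delta_{\min}^2)$, the case $\varepsilon=1/2$ shows that $Q_t$ is bounded, and hence so is $\alpha^t$. Now $\Phi^\star-\Phi(\alpha^t)=D_t+\varepsilon+\varepsilon Q_t$ for every $\varepsilon$, so $\Phi(\alpha^t)\to\Phi^\star$. Every limit point of $\alpha^t$ is therefore optimistic. Almost surely, all limit points of $J(\alpha^t)$ lie in $[E^-,E^+]$.

*Expectations.* Suppose that $x(t)\in\mathcal X_+$ and $\delta_t\le\Delta_{\min}/4$. By the selection rule, one of the following holds:

1. $b_{x(t)}(t)>\Delta_{\min}/4$;
2. some $i\in x(t)$ has $n_i(t)\ge1$ and $|\hat\theta_i(t)-\theta_i|>\Delta_{\min}/(4m)$;
3. the index of $x^\star$ is less than $\mu^\star$.

By (5), the first case occurs $O(f(T))$ times up to time $T$, deterministically. The second occurs at most once for each pair $(i,n)$ with $|\bar Y_{i,n}-\theta_i|>\Delta_{\min}/(4m)$, and the expected number of such pairs is finite. The expected number of occurrences of the third is finite by Lemma 1.

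So $\sup_tJ(\alpha^t)$ is integrable. Since $R(T,\theta)=f(T+1)\,\mathbb E(J(\alpha^{T+1}))$, Fatou's lemma and its reverse form give the result. ∎

### 7.4 Proof of Proposition 3

Write
$$\chi_v(B)=\max_{P\in\mathcal P_v}\Big\{\theta^\top P+\sqrt{u^\top P+B}\Big\},$$
so that (4) reads $\pi(v)=\min_{B\ge0}\{\chi_v(B)-\sqrt{B/2}\}$. The minimum exists because the function is continuous and tends to $+\infty$.

We have $\pi(s)=0$, and $\pi(s')\le\chi_{s'}(0)\le\mu^\star$ by (1). Summing the prices along a path $y$ gives $p^\top y=\pi(s')-\theta^\top y\le\Delta_y$. This is (i).

Fix an edge $i=(v,v')$. For $\tau\in[0,u_i]$, let
$$H(\tau)=\min_{B\ge0}\big\{\chi_v(B+\tau)-\sqrt{B/2}\big\}.$$
This function is nondecreasing, and $H(0)=\pi(v)$. Since $\chi_{v'}(B)\ge\theta_i+\chi_v(B+u_i)$, we have
$$p_i\ge H(u_i)-H(0)\ge0. \tag{8}$$

Now let $x\in\mathcal X_+$ be tight, and suppose that it consists of $P\in\mathcal P_v$, then $i$, then a path $S$. Assume that $u_i>0$ and fix $\tau\in(0,u_i)$. Put
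$$a=u^\top P+\tau,\qquad\bar a=\Delta_x^2-a,\qquad M=\max(a,\bar a).$$

*Claim: the minimum defining $H(\tau)$ is attained at some $B^\star\le M$.*

For $P'\in\mathcal P_v$, let $a_{P'}=u^\top P'+\tau$ and $\phi_{P'}(B)=\theta^\top P'+\sqrt{a_{P'}+B}$. Then $\chi_v(B+\tau)=\max_{P'}\phi_{P'}(B)$.

The path formed by $P'$, $i$ and $S$ satisfies (1), with equality when $P'=P$. Since $\bar a=u_i-\tau+u^\top S$, this means that $\phi_{P'}(\bar a)\le\phi_P(\bar a)$. If $a_{P'}>a$, then $\phi_{P'}-\phi_P$ is decreasing, so $\phi_{P'}\le\phi_P$ on $[\bar a,\infty)$. For $B\ge M$, the maximum can therefore be restricted to those $P'$ with $a_{P'}\le a$. For each of them and for $B\ge M$,
$$\frac{d}{dB}\Big(\phi_{P'}(B)-\sqrt{B/2}\Big)=\frac1{2\sqrt{a_{P'}+B}}-\frac1{2\sqrt{2B}}\ge0 .$$
So the function being minimized is nondecreasing on $[M,\infty)$, which proves the claim.

For $0<\eta<\tau$, take $B=B^\star+\eta$ in the definition of $H(\tau-\eta)$. By concavity of the square root,
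$$H(\tau)-H(\tau-\eta)\ge\sqrt{\frac{B^\star+\eta}2}-\sqrt{\frac{B^\star}2}\ge\sqrt{\frac{M+\eta}2}-\sqrt{\frac M2}.$$
Hence, wherever $H$ is differentiable, $H'(\tau)\ge(8M)^{-1/2}=\psi(a/\Delta_x^2)/\Delta_x$. Since $H$ is monotone, $H(u_i)-H(0)\ge\int_0^{u_i}H'$. With (8), this gives
$$p_i\ge\Delta_x\int_{W_i}\psi,\qquad W_i=\Big[\frac{u^\top P}{\Delta_x^2},\ \frac{u^\top P+u_i}{\Delta_x^2}\Big].$$
As $u_i=\Delta_x^2|W_i|$, Cauchy-Schwarz yields
$$\sqrt{p_iu_i}\ge\Delta_x^{3/2}\int_{W_i}\sqrt\psi .$$
Because $x$ is tight, the intervals $W_i$ for $i\in x$ tile $[0,1]$. Summing over $i$ and using (3) gives (ii). ∎

### 7.5 Technical Lemma: Subdivision

Our examples are easier to describe when one edge can stand for many items. A *network* is an acyclic graph in which each edge $e$ has a nonnegative *cost* (the opposite of its reward) and a *length* $\ell_e\ge0$. It has a direct edge $s\to s'$ of cost and length zero. Every other source-destination path has positive cost, and this cost is its gap. Every edge lies on such a path or is the direct edge.

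For an allocation on a network, set $u_e=\ell_e/w_e$, with $u_e=0$ when $\ell_e=0$. Feasible and optimistic allocations are defined as before. As in Section 7.1, the optimistic allocations are the maximizers of
$$\Phi_\ell=\sum_{e:\ell_e>0}\ell_e\ln w_e-Q .$$
Let $G_N$ be the path instance obtained by subdividing each edge $e$ into $\lceil N\ell_e\rceil+1$ edges that share its cost equally. Write $C_N$, $E^-_N$ and $L_N$ for its constants.

**Lemma 2.** *As $N\to\infty$:*

*(i) $L_N/N\to\sum_{e:\ell_e>0}\ell_e/g_e$;*

*(ii) if $\beta$ is feasible for the network, then $\limsup C_N/N\le J(\beta)$;*

*(iii) if $\beta^\circ$ is the only optimistic allocation of the network, then $E^-_N/N\to J(\beta^\circ)$.*

**Proof:** Subdivision preserves paths and gaps, which gives (i).

Let $\ell^N_e=(\lceil N\ell_e\rceil+1)/N$, except on the direct edge where $\ell_e^N=0$. Then $\ell^N\to\ell$. Moreover, $N\beta$ is feasible (respectively optimistic) in $G_N$ if and only if $\beta$ is so for the lengths $\ell^N$.

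For (ii), let $\varepsilon>0$. The allocation $\beta+\varepsilon\mathbf 1$ has $w_e>0$ on all edges but the direct one, and it satisfies the constraints of $\mathcal X_+$ strictly. So it is feasible for $\ell^N$ when $N$ is large. Let $\varepsilon\to0$.

For (iii), let $\beta^N$ be optimistic for $\ell^N$. Tightness gives $Q(\beta^N)=\sum_e\ell^N_e$, so the sequence is bounded. Along a subsequence converging to some $\beta$,
$$\Phi_\ell(\beta^\circ+\varepsilon\mathbf 1)=\lim\Phi_{\ell^N}(\beta^\circ+\varepsilon\mathbf 1)\le\limsup\Phi_{\ell^N}(\beta^N)\le\Phi_\ell(\beta).$$
The last inequality holds because $\limsup\ell_e^N\ln w_e(\beta^N)\le0$ when $\ell_e=0$. Letting $\varepsilon\to0$ shows that $\beta$ maximizes $\Phi_\ell$, so $\beta=\beta^\circ$. ∎

### 7.6 Proof of Proposition 4

*The network.* Fix integers $K\ge k\ge2$ and $n\ge2$, and a number $\eta>0$. Let $r=2^{-1/k}$, so that $r^h>1/2$ for $1\le h<k$.

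There are $n$ layers. Each layer contains one *segment* of each size $U\in\{1,r,\dots,r^K\}$. A segment of size $U$ is a directed path with vertices at the positions
$$0,\qquad(1-r^h)U\ \text{ and }\ r^hU\quad(1\le h<k),\qquad U,$$
taken in increasing order. Its edges have cost $0$, and their lengths are the differences between consecutive positions. All other edges have length $0$. Besides the direct edge, they are the following.

- Each segment has an *entry* edge from $s$ to its start and an *exit* edge from its end to $s'$. Each costs $\sqrt U/2$.
- Take two segments of the same layer, with sizes $U$ and $U'=r^hU$, where $1\le h<k$. A *down* edge goes from position $U-U'$ of the larger one to the start of the smaller one. An *up* edge goes from the end of the smaller one to position $U'$ of the larger one. Each costs $(\sqrt U-\sqrt{U'})/2+\eta$.
- A *link* edge goes from the end of each segment to the start of the segment of equal size in the next layer. It costs $(\sqrt2-1)\sqrt U+\eta$.

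The graph is acyclic. To see this, order the layers, and within a layer list the first halves of the segments by decreasing size, then the second halves by increasing size.

*Paths.* A path enters a layer at the start of a segment, of size $B$ say. It follows initial parts of segments and down edges, and then crosses one whole segment of some size $D\le B$. It then follows up edges and final parts of segments, and leaves from the end of a segment of some size $A\ge D$. Each initial or final part covers less than half of its segment. By telescoping, the length collected in the layer is $A+B-D$. Ignoring $\eta$, the cost of the up and down edges is $(\sqrt A+\sqrt B)/2-\sqrt D$.

Suppose that a path $x$ visits $q$ layers, with sizes $(B_l,D_l,A_l)$ for $1\le l\le q$, so that $B_{l+1}=A_l$. Put $Z_0=B_1$, $Z_l=2A_l$ for $0<l<q$, and $Z_q=A_q$. Adding the entry, link and exit edges, we get
$$\ell^\top x=Z_0+\sum_{l=1}^q(Z_l-D_l),\qquad\Delta_x=\sqrt{Z_0}+\sum_{l=1}^q\big(\sqrt{Z_l}-\sqrt{D_l}\big)+\nu_x\eta,$$
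where $\nu_x$ is the number of up, down and link edges in $x$.

Let $S_l=Z_0+\sum_{l'\le l}(Z_{l'}-D_{l'})$. Since $D_l\le\min(Z_{l-1},Z_l)$, induction gives $S_l\ge Z_l$, and hence $S_{l-1}\ge D_l$. By concavity, $\sqrt{S_l}-\sqrt{S_{l-1}}\le\sqrt{Z_l}-\sqrt{D_l}$. Summing over $l$,
$$\sqrt{\ell^\top x}+\nu_x\eta\le\Delta_x. \tag{9}$$

*The optimistic allocation.* Call a path *elementary* if it consists of an entry edge, one segment and its exit edge. It has length $U$ and gap $\sqrt U$. Let $\beta^\circ$ give rate $1$ to every elementary path. Then $u(\beta^\circ)=\ell$. By (9), $\beta^\circ$ is optimistic, and the elementary paths are the only tight paths in $\mathcal X_+$.

By strict concavity of the logarithm, every maximizer of $\Phi_\ell$ has $w_e=1$ on all segment edges. It therefore has the same tight paths, and so it equals $\beta^\circ$. Thus $\beta^\circ$ is the only optimistic allocation, and
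$$J(\beta^\circ)=n\sum_{j=0}^Kr^{j/2}.$$

*A better allocation.* Consider a step function
$$\omega(z)=\omega_0+\sum_{h=1}^{k-1}\omega_h\mathbf 1\{\max(z,1-z)\ge r^h\},\qquad\omega_0>0,\quad\omega_h\ge0,\quad\int_0^1\frac1\omega=1 .$$
Let $\beta$ be the sum of the following three allocations. Gaps are given up to terms that vanish with $\eta$.

1. For each $j$, give rate $\omega_0$ to the path that crosses all $n$ segments of size $r^j$ using link edges. Its gap is $(1+(n-1)(\sqrt2-1))\,r^{j/2}$.
2. For each $1\le h<k$, $0\le j<h$ and $1\le l<n$, consider the sizes $r^j,r^{j+h},r^{j+2h},\dots$ that are present in the network. Give rate $\omega_h$ to the following path. It enters layer $l$ at the smallest of these sizes and climbs through all of them to $r^j$. It takes the link edge, descends through the same sizes in layer $l+1$, and exits. Its gap is $\sqrt2\,r^{j/2}$.
3. Give rate $\omega(1)$ to each elementary path of layers $1$ and $n$.

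For a given $h$, the paths of the second kind cover the relative positions $[r^h,1]$ of all segments in layers $1,\dots,n-1$. They also cover the relative positions $[0,1-r^h]$ of all segments in layers $2,\dots,n$. Hence, on every segment, the total rate at relative position $z$ is at least $\omega(z)$.

The function $1/\omega$ is symmetric about $1/2$, is nonincreasing on $[1/2,1]$, and has mean $1$. So its mean over $[z,1]$ or $[0,1-z]$ is at most $1$ for $z\ge1/2$. Every path is made of such parts and of whole segments. Therefore $u(\beta)^\top x\le\ell^\top x$ for all $x$, and $\beta$ is feasible by (9).

Let $\eta\to0$, then $n\to\infty$, then $K\to\infty$. Since $\sum_{j<h}r^{j/2}=(1-r^{h/2})\sum_{j\ge0}r^{j/2}$,
$$\frac{J(\beta)}{J(\beta^\circ)}\to(\sqrt2-1)\,\omega_0+\sum_{h=1}^{k-1}\sqrt2\,(1-r^{h/2})\,\omega_h=\int_0^1\omega\psi .$$
The last equality uses $2\int_z^1\psi=\sqrt2(1-\sqrt z)$ for $z\ge1/2$.

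Finally, let $k\to\infty$. The function $\psi^{-1/2}\int_0^1\sqrt\psi$ is continuous, positive, symmetric and nondecreasing on $[1/2,1]$, and its reciprocal has integral $1$. So we can choose admissible step functions $\omega$ that converge to it uniformly. Then
$$\int_0^1\omega\psi\to\Big(\int_0^1\sqrt\psi\Big)^2=\frac1\kappa .$$
Hence some network has $J(\beta^\circ)>\kappa'J(\beta)$. By Lemma 2, $G_N$ has the required property for large $N$. ∎

### 7.7 Proof of Theorem 2

The bound $C\le L$ is part of Proposition 1. It is an equality for two parallel edges.

For the other bound, let $\alpha$ be feasible and $u=u(\alpha)$. We replace (4) by an average over confidence levels, in the manner of the Hopf-Lax interpolation:
$$F_v(\sigma,\tau)=\max_{P\in\mathcal P_v}\Big\{\theta^\top P+\sqrt{\sigma(u^\top P+\tau)}\Big\},\qquad\tilde\pi(v)=\int_0^1F_v(\sigma,0)\,d\sigma .$$
As before, $\tilde\pi(s)=0$ and $\tilde\pi(s')\le\mu^\star$. For an edge $i=(v,v')$,
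$$\tilde\pi(v')-\tilde\pi(v)-\theta_i\ge\int_0^1\big(F_v(\sigma,u_i)-F_v(\sigma,0)\big)\,d\sigma\ge0. \tag{10}$$

Let $i\in\mathcal I$ and $\tau\in(0,u_i]$, and let $S$ be a path of largest reward from $v'$ to $s'$. By (1) and the definition of $g_i$,
$$F_v(1,\tau)+\theta_i+\theta^\top S\le\mu^\star,\qquad F_v(0,\tau)+\theta_i+\theta^\top S=\mu^\star-g_i .$$
The function $F_v$ is absolutely continuous in each variable, so $\int_0^1\partial_\sigma F_v\,d\sigma\le g_i$.

For all but finitely many $\sigma$, the maximizing pair $(\theta^\top P,u^\top P)$ is unique. At such points, differentiation gives $\partial_\sigma F_v\cdot\partial_\tau F_v=1/4$. By Cauchy-Schwarz,
$$\frac14=\Big(\int_0^1\sqrt{\partial_\sigma F_v\,\partial_\tau F_v}\;d\sigma\Big)^2\le g_i\int_0^1\partial_\tau F_v\,d\sigma .$$
Integrating over $\tau$ shows that the integral in (10) is at least $u_i/(4g_i)$. Summing (10) along any path $x$ then gives
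$$\sum_{i\in x\cap\mathcal I}\frac{u_i}{g_i}\le4\Delta_x .$$
By (2), $L\le4J(\alpha)$, and so $L\le4C$.

To see that $4$ is best possible, consider the network with a rail $v_0\to v_1\to\dots\to v_n$ whose edges have length $1$ and cost $1$. Add the direct edge and, for each $j$, edges $s\to v_j$ of cost $k$ and $v_j\to s'$ of cost $0$, all of length $0$. A path through the rail that uses $j$ rail edges has gap $k+j$, so each rail edge has gap $k+1$.

Give rate $1/(4k)$ to the path that uses the whole rail. This allocation is feasible because $4kj\le(k+j)^2$. By Lemma 2,
$$\liminf_{N\to\infty}\frac{L_N}{C_N}\ge\frac n{k+1}\cdot\frac{4k}{k+n},$$
which tends to $4$ as $n\to\infty$ and then $k\to\infty$. ∎
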